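\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The limits of tracking the gradients:\\
Logistic regression with bounded memory\\ under resampling and reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control variates built from Hessians let SVRG keep pace with batch gradient descent near the optimum. We show that, for regularized logistic regression on $N$ points in dimension $d$, no method with memory polynomial in $d$ can do so globally in the worst case. The lower bound covers every algorithm with $S$ bits of memory that sees entire data points through any mix of uniform samples, passes in a random stored order, and freshly reshuffled passes. Let $R$ bound the data, $D$ bound the solution, $\mu$ be the regularization, $\kappa=R^2/\mu$ and $\Lambda=\min\{\sqrt{\kappa/N},(RD)^{2/3}\}$. When $\log\kappa\lesssim\Lambda\le d^{1/3}$ and $N\ge d^5S^2$, reaching a small constant relative error takes $\Omega(N\Lambda/\log\kappa)$ data accesses. For $S\gtrsim d^2\log^3\kappa$, the better of accelerated SVRG and an accelerated Newton method matches this up to logarithms. The main tool is a lower bound for following a hidden path which survives polynomially many epochs of resampling and reshuffling.
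\end{abstract}

\section{Introduction}
The standard test problem for variance reducing methods is regularized logistic regression,
\begin{equation}
\theta^\ast=\argmin_{\theta\in\R^d}F(\theta),\qquad
F(\theta)=\frac1N\sum_{i=1}^N\ell(x_i^\top\theta)+\frac\mu2\norm{\theta}^2,\qquad
\ell(z)=\log(1+e^{-z}).
\label{eq:problem}
\end{equation}
Here each label has been absorbed into its feature vector, and $\norm{x_i}\le R$. We write $\kappa=R^2/\mu$, and $L$ for the smoothness constant of $F$. Batch gradient descent is governed by $L/\mu$. Stochastic methods are governed by $\kappa$, which can be about $d$ times larger. We want to know whether a better control variate can remove this difference. We start with what is known.

SVRG~\cite{svrg} reaches accuracy $\varepsilon$ with $O((N+\kappa)\log\frac1\varepsilon)$ data accesses and stores $O(d)$ numbers. Its accelerated versions~\cite{frostig,catalyst,katyusha} need $\tilde O(N+\sqrt{N\kappa})$ accesses, where $\tilde O$ hides logarithms.

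SVRG2, introduced by Gower, Le Roux and Bach~\cite{gower}, spends $O(d^2)$ memory on a control variate which follows the gradients by means of the Hessian. For generalized linear models, they show that $L/\mu$ then replaces $\kappa$ in a neighborhood of $\theta^\ast$. On quadratics the method coincides with batch gradient descent everywhere. They leave open how much of the gap between stochastic and batch methods can be closed, and whether it pays to use the Hessian for tracking and reconditioning together.

Accelerated Newton steps on small balls~\cite{ball} use the Hessian only for reconditioning. They solve~\eqref{eq:problem} in $\tilde O((RD)^{2/3})$ passes when $\norm{\theta^\ast}\le D$ and $RD\ge1$.

Oracle lower bounds show that $\sqrt{N\kappa}$ is optimal for general finite sums~\cite{agarwal,woodworth}. Second-order oracles are treated in~\cite{arjevani,tsedenov,zhang}. Such bounds cannot exceed $N$ for~\eqref{eq:problem}: the gradient of the $i$-th loss at $0$ is $-x_i/2$, so $N$ queries reveal the whole problem. A stronger bound has to use the fact that the algorithm cannot store the data. The memory lower bounds of~\cite{sharan,marsden,menart} concern fewer than $d^2$ bits, which is not enough to hold a Hessian.

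Streaming lower bounds tolerate more memory. Pointer chasing~\cite{nisan,assadiN} rules out algorithms with many passes when an adversary chooses the order, and such orders are also hard for linear programming~\cite{akz}. There are lower bounds for inputs that are randomly partitioned or ordered once~\cite{ccm,chiplunkar,assadiS}. These results do not cover stochastic gradient methods, which draw new random indices in every epoch.

We prove a lower bound that does cover them. Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:model} we define a class of algorithms which are limited only by their $S$ bits of memory and by the way indices are drawn. It allows control variates and preconditioners of any form.
\item In Section~\ref{sec:path} we show that following a path of length $K$ hidden among $N\gtrsim K^{14}S^2$ records takes $\Omega(K)$ epochs, even with resampling and reshuffling. To our knowledge, this is the first pointer chasing bound for polynomially many freshly shuffled passes.
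\item In Section~\ref{sec:instance} we hide such a path in a logistic regression problem with a small constant $L$.
\item In Section~\ref{sec:theory} we determine the complexity of~\eqref{eq:problem} in this class, up to logarithms, when $d$ is at least the cube of the number of epochs, $S$ can hold a Hessian, and $N\ge d^5S^2$. It is the smaller of $\sqrt{N\kappa}$ and $N(RD)^{2/3}$. We also show that the rate $L/\mu$ cannot be made global with memory polynomial in $d$.
\end{itemize}

\section{Control variates with bounded memory}
\label{sec:model}
A control variate is a summary of the data, built during one pass and consulted during later steps. We place no restriction on its form and only count its size.

An \emph{$S$-bit algorithm}, with $S\ge1$, is a machine with at most $2^S$ states. When no request is in progress, its state determines whether it halts, and with what output, or makes one of three requests:
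\begin{itemize}
\item a \emph{sample}, which shows it $(i,x_i)$ for a fresh uniform index $i$;
\item a \emph{stored pass}, which shows it $(i,x_i)$ for $i=1,\dots,N$;
\item a \emph{shuffled pass}, which shows it all the pairs $(i,x_i)$ in a fresh uniformly random order.
\end{itemize}
Passes are not interrupted. Each pair shown counts as one \emph{access}. After each access, the machine updates its state by an arbitrary randomized rule, at no computational cost. Its rules may depend on the problem parameters and on a read-only random string that is independent of the data and of the indices drawn.

With $p$-bit numbers, SVRG and its accelerated and reshuffled variants have $S=O(dp+\log N)$. The rank-$k$ methods of~\cite{gower} have $S=O(kdp+\log N)$. SVRG2 and Newton's method have $S=O(d^2p+\log N)$. Memory polynomial in $d$ also allows Taylor control variates of any fixed order, or a coreset of polynomially many points.

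Two kinds of methods are not covered by our bounds. The first keep a table with one entry per data point, as SAGA and SDCA do. The second choose their own indices, or know future random indices in advance.

\section{Following a path through randomly ordered data}
\label{sec:path}
Let $V$ be a finite set with a known element $v_0$, and let $K$ be even. The \emph{planted path} distribution on $N$ records $Z_1,\dots,Z_N\in V^2$ is defined by three independent choices:
\begin{itemize}
\item $v_1,\dots,v_K$ are independent and uniform in $V$;
\item $i_1,\dots,i_K$ are uniformly random distinct indices, and $Z_{i_k}=(v_{k-1},v_k)$;
\item the remaining \emph{background} records are independent and uniform in $V^2$.
\end{itemize}
An algorithm accesses the pairs $(i,Z_i)$ as in Section~\ref{sec:model}. Once it knows $v_{k-1}$, it can wait for record $i_k$, which takes about one epoch. We show that it cannot do much better.

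Call a random variable $W$ \emph{$\delta$-blind} if the law of $(W,v_{K/2+1},\dots,v_K)$ is within total variation distance $\delta$ of some law under which $v_{K/2+1},\dots,v_K$ are uniform, independent, and independent of $W$.

\begin{theorem}
\label{thm:path}
Let $K\ge400$ be even and $N\ge10^{11}K^{14}S^2$. On the planted path distribution, the output of any $S$-bit algorithm making at most $NK/400$ accesses is $\frac1{10}$-blind.
\end{theorem}

A streaming lower bound usually cuts the stream into segments and gives each one to a player. This needs records which stay together from one pass to the next, and reshuffling leaves none: after $3\log_2N$ shuffled passes, with high probability no two records have always been in the same half of the pass. We therefore change the schedule to create such groups, and prove that the algorithm does not notice.

\subsection{Synchronizing the records}
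We give each planted record a sparse random set of background records as companions. Whenever the planted record arrives, its companions are made to arrive in the same short time slot, and they arrive in no other slot. The arrival laws of the other records are adjusted so that, averaged over the choice of companions, each single stage of the schedule has exactly its original law.

The companions stay the same throughout, so the full schedule is far from the original one. However, only the state of the algorithm is carried from one stage to the next, and it says almost nothing about who the companions are. This follows from the next lemma, a consequence of the standard chain rule argument behind Shearer's inequality~\cite{shearer}.

\begin{lemma}
\label{lem:marks}
Let $(\xi_i,Y_i)$, $i=1,\dots,N$, be independent pairs with $\xi_i\in\{0,1\}$ and $\Prob(\xi_i=1\mid Y_i)\le p$ almost surely, where $0<p\le1$. Let $W$ be a function of $Y$ and of independent randomness, taking at most $2^\sigma$ values. Then
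\[
\E\,\TV\big(\mathrm{Law}(W\mid\xi),\mathrm{Law}(W)\big)\le\sqrt{p\sigma/2}.
\]
\end{lemma}

\subsection{One player for each link}
After synchronization, player $k$ can hold record $i_k$ together with its companions, and everything else can be made public. The player speaks in the slots where record $i_k$ arrives. As in classical pointer chasing~\cite{nisan}, a short message is of little use if the player does not yet know which record matters.

\begin{lemma}
\label{lem:players}
Suppose that player $k\in\{1,\dots,K\}$ holds a list of $h_k\ge h$ elements of $V^2$. One uniformly chosen entry is $(v_{k-1},v_k)$ and the others are uniform, all these choices being independent. The players write $M$ messages of $\sigma$ bits in a fixed order $k_1,\dots,k_M$. Each message is a function of the writer's list and of the earlier messages. If $(1,2,\dots,K/2)$ is not a subsequence of $(k_1,\dots,k_M)$, then the transcript is $\sqrt{KM\sigma/(2h)}$-blind.
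\end{lemma}

\section{Hiding a path in logistic regression}
\label{sec:instance}
Set $q=d-1$, $V=\{\pm q^{-1/2}\}^q$ and $\beta=K^{-3/2}$, and fix any $v_0\in V$. We turn a record $(u,u')$ into the data point
\begin{equation}
x=\begin{cases}
(\beta,\;u'-u)&\text{if }u\ne v_0,\\
((1-2K)\beta,\;u')&\text{if }u=v_0.
\end{cases}
\label{eq:embedding}
\end{equation}
Then $\norm{x}^2\le5$, so we take $R^2=5$ and $\mu=5/\kappa$.

Write $\theta=(t,w)\in\R\times\R^q$ and $s=\beta t$. The background points force the offset $s$ to be of order $\log\kappa$. The first planted point then asks for $v_1^\top w\ge(2K-1)s$, and the $k$-th asks for $v_k^\top w\ge v_{k-1}^\top w-s$. The solution must therefore be correlated with every vertex of the path. Chains of this kind, and the scale $K^{3/2}$, are familiar from oracle lower bounds~\cite{woodworth,ball}.

\begin{proposition}
\label{prop:instance}
Let $K\ge400$, $N\ge10^{11}K^{14}$, $d\ge300K^3\log N$, $\kappa\ge3$ and $b=\log\kappa$, and suppose that $\kappa\ge440NK^2b$. On an event of probability at least $0.99$ which does not depend on the order of the records, the minimizer $\theta^\ast=(t^\ast,w^\ast)$ and the constant $L$ satisfy:
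\begin{enumerate}
\item[(a)] $L\le\mu+1/(2K^3)$;
\item[(b)] $F(\theta^\ast)\le11\mu K^3b^2$ and $\norm{\theta^\ast}\le\sqrt{22}\,K^{3/2}b$;
\item[(c)] $v_k^\top w^\ast\ge Kb/8$ for $k=1,\dots,K$.
\end{enumerate}
\end{proposition}

\section{Theoretical Analysis and Discussion}
\label{sec:theory}
\textbf{Lower bound:}
We now combine the last two sections. All proofs are in the Appendix. We assume that:
\begin{itemize}
\item $K\ge400$ is an even integer and $d\ge300K^3\log N$;
\item the data do not fit in memory, in the sense that $N\ge10^{11}K^{14}S^2$;
\item $\kappa=R^2/\mu\ge3$ satisfies $\kappa\ge440NK^2\log\kappa$.
\end{itemize}

\begin{theorem}
\label{thm:main}
Under these assumptions, there is a distribution over problems~\eqref{eq:problem}, invariant under permutations of the data, for which
\[
\norm{x_i}\le R,\qquad R\norm{\theta^\ast}\le11K^{3/2}\log\kappa,\qquad L\le\mu+\frac{R^2}{10K^3}
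\]
always hold, and which has the following property. The output $\hat\theta$ of any $S$-bit algorithm making at most $NK/400$ accesses satisfies, with probability at least $4/5$,
\[
\norm{\hat\theta-\theta^\ast}>\norm{\theta^\ast}/100\qquad\text{and}\qquad F(\hat\theta)>(1+10^{-4})F(\theta^\ast).
\]
\end{theorem}

Because of the invariance, the stored order is itself uniformly random. No part of the schedule is adversarial.

\medskip\noindent
\textbf{Optimal complexity:}
Say that an algorithm \emph{solves} a problem if $F(\hat\theta)\le(1+10^{-4})F(\theta^\ast)$ with probability at least $2/3$. For $D\in(0,\infty]$, let $T^\ast$ be the smallest number of accesses with which an $S$-bit algorithm solves every problem~\eqref{eq:problem} having $\norm{x_i}\le R$ and $\norm{\theta^\ast}\le D$.

\begin{corollary}
\label{cor:tight}
There is an absolute constant $C$ for which the following holds. Let $\kappa\ge3$ and
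\[
\Lambda=\min\big\{\sqrt{\kappa/N},\,(RD)^{2/3}\big\}.
\]
If $C\log\kappa\le\Lambda\le d^{1/3}$ and $N\ge d^5S^2$, then $T^\ast\ge N\Lambda/(C\log\kappa)$. If in addition $S\ge Cd^2\log^3\kappa$, then $T^\ast\le CN\Lambda\log^3\kappa$.
\end{corollary}

The upper bound comes from the known algorithms of~\cite{frostig,ball}; we only check that they run in finite precision. With $D=\infty$, the corollary says that accelerated SVRG is optimal for logistic regression in this regime, up to logarithms.

\medskip\noindent
\textbf{Difference with the local rate:}
If the rate of~\cite{gower} held globally, then every problem with $L/\mu\le N$ would be solved in a logarithmic number of epochs. The next result excludes this by a polynomial margin.

\begin{corollary}
\label{cor:global}
For every integer $a\ge1$ there is $c_a>0$ such that the following holds for all large $d$. With $N=d^{2a+5}$ and some $\kappa\le Nd$, any $d^a$-bit algorithm that solves all problems~\eqref{eq:problem} with $L/\mu\le N$ makes at least $c_aN(d/\log d)^{1/3}$ accesses.
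\end{corollary}

Least squares, by contrast, is solved in one pass by storing $O(d^2)$ numbers. The obstacle is thus the change of curvature along the way to the optimum.

\medskip\noindent
\textbf{Tracking together with reconditioning:}
One of the two algorithms behind Corollary~\ref{cor:tight} uses no Hessian, and the other uses no stochastic step. In the regime of the corollary, no combination of tracking and reconditioning improves on the better of them by more than logarithms. This answers the question of~\cite{gower} for the worst case in that regime. It is compatible with their local analysis and with the gains they observe on benchmark data.

\section{Conclusion}
For logistic regression with $N$ polynomially larger than the dimension and the memory, we showed that richer control variates cannot close the gap between stochastic and batch methods. The proof holds for sampling with replacement, shuffling once, reshuffling, and any adaptive mix of the three. The synchronization step does not use the contents of the records, so it may apply to other planted problems.

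We did not optimize the power of $K$ in Theorem~\ref{thm:path}, and the sizes it requires are far beyond practical ones. The factor $S^2$ has a structural cause: companions must make up less than a $1/S$ fraction of the data, yet number more than $S$. We leave open the cases of memory between $\sqrt N$ and $N$, of dimension below $\Lambda^3$, and of algorithms that choose their own indices.

\begin{thebibliography}{99}
\small
\bibitem{agarwal} A.~Agarwal and L.~Bottou. A lower bound for the optimization of finite sums. \emph{ICML}, 2015.
\bibitem{katyusha} Z.~Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.
\bibitem{arjevani} Y.~Arjevani and O.~Shamir. Oracle complexity of second-order methods for finite-sum problems. \emph{ICML}, 2017.
\bibitem{akz} S.~Assadi, N.~Karpov and Q.~Zhang. Distributed and streaming linear programming in low dimensions. \emph{PODS}, 2019.
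\bibitem{assadiN} S.~Assadi and Vishvajeet N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. arXiv:2104.04908, 2021.
\bibitem{assadiS} S.~Assadi and J.~Sundaresan. (Noisy) gap cycle counting strikes back: random order streaming lower bounds for connected components and beyond. arXiv:2305.11053, 2023.
\bibitem{ball} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford and K.~Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.
\bibitem{ccm} A.~Chakrabarti, G.~Cormode and A.~McGregor. Robust lower bounds for communication and stream computation. \emph{STOC}, 2008.
\bibitem{chiplunkar} A.~Chiplunkar, J.~Kallaugher, M.~Kapralov and E.~Price. Factorial lower bounds for (almost) random order streams. arXiv:2110.10091, 2021.
\bibitem{shearer} F.~Chung, R.~Graham, P.~Frankl and J.~Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A}, 43, 1986.
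\bibitem{frostig} R.~Frostig, R.~Ge, S.~Kakade and A.~Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. arXiv:1506.07512, 2015.
\bibitem{gower} R.~M. Gower, N.~Le Roux and F.~Bach. Tracking the gradients using the Hessian: a new look at variance reducing stochastic methods. arXiv:1710.07462, 2017.
\bibitem{svrg} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem{catalyst} H.~Lin, J.~Mairal and Z.~Harchaoui. A universal catalyst for first-order optimization. \emph{NIPS}, 2015.
\bibitem{marsden} A.~Marsden, V.~Sharan, A.~Sidford and G.~Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.
\bibitem{menart} M.~Menart, A.~Nikolov and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
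\bibitem{nisan} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22, 1993.
\bibitem{sharan} V.~Sharan, A.~Sidford and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\bibitem{tsedenov} A.~Tsedenov and D.~Kovalev. An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity. arXiv:2610.10495, 2026.
\bibitem{woodworth} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\bibitem{zhang} X.~Zhang, L.~Chen, Z.~Li and J.~Zhang. Near-optimal second-order convex finite-sum optimization under individual smoothness. arXiv:2610.42040, 2026.
\end{thebibliography}

\appendix

\section{Theoretical Analysis: Proofs}
Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and Pinsker's inequality is used in the form $\TV\le\sqrt{\mathrm{KL}/2}$. We use two properties of blindness. First, a function of a $\delta$-blind variable is $\delta$-blind. Second, if $W$ is $\delta(\Omega)$-blind conditionally on a variable $\Omega$, then it is $\E\,\delta(\Omega)$-blind, as one sees by mixing the reference laws. In particular, we may fix the algorithm's read-only random string.

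\subsection{Proof of Lemma~\ref{lem:marks}}
Let $U$ contain each index independently with probability $p$, independently of $(Y,W)$. Set $\xi_i=0$ for $i\notin U$. For $i\in U$, set $\xi_i=1$ with probability $\Prob(\xi_i=1\mid Y_i)/p$. This gives $(\xi,Y,W)$ the right joint law and generates $\xi$ from $(U,Y_U)$ alone. Hence $I(W;\xi)\le I(W;Y_U\mid U)$.

For a fixed set $u$, the chain rule and the independence of the $Y_i$ give
\[
I(W;Y_u)=\sum_{i\in u}I\big(Y_i;\,W,Y_{u\cap\{1,\dots,i-1\}}\big)\le\sum_{i\in u}I\big(Y_i;\,W,Y_1,\dots,Y_{i-1}\big).
\]
Summed over all $i$, the terms on the right add up to $I(W;Y)\le\sigma\log2$. Averaging over $U$ gives $I(W;\xi)\le p\sigma$. Pinsker's and Jensen's inequalities finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:players}}
Write $v=(v_1,\dots,v_K)$ and $e_k=(v_{k-1},v_k)$. Let $P$ be the joint law of $v$ and the transcript. Set $t_0=0$, and let $t_k$ be the first time after $t_{k-1}$ at which player $k$ writes, with $t_k=\infty$ if there is none. By assumption $t_{K/2}=\infty$. A message of player $k$ is \emph{early} if it is written before time $t_{k-1}$, and \emph{late} otherwise. Late messages of player $k$ are written at times $t\ge t_k$. Player $1$ has no early messages.

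\medskip\noindent\textbf{A reference law.}
Let $\nu_k$ be the uniform law on $(V^2)^{h_k}$, and let $\nu_k^e$ be the law of the list of player $k$ given $e_k=e$. For a given transcript, let $A_k^t$ be the set of lists consistent with the messages of player $k$ up to time $t$. The lists are independent given $v$, so the transcript has conditional probability $\prod_k\nu_k^{e_k}(A_k^M)$ under $P$.

Define a law $Q$ by drawing $v$ as under $P$ and then drawing the messages one at a time. At time $t$, with $k=k_t$, a message is given probability
\[
\frac{\nu_k(A_k^t)}{\nu_k(A_k^{t-1})}\quad\text{if it is early},\qquad
\frac{\nu_k^{e_k}(A_k^t)}{\nu_k^{e_k}(A_k^{t-1})}\quad\text{if it is late}.
\]
If the second denominator is zero, a fixed message is written. Only players $k<K/2$ write late messages, so the transcript is independent of $v_{K/2+1},\dots,v_K$ under $Q$. It remains to bound $\TV(P,Q)$.

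Let $A_k$ be the set of lists consistent with all the early messages of player $k$, and put $r_k(e)=\nu_k^e(A_k)/\nu_k(A_k)$. On the support of $Q$ we have $P/Q=\prod_kr_k(e_k)$. Indeed, the products telescope when all the $r_k(e_k)$ are positive, and both sides vanish otherwise. Since $r_1=1$,
\begin{equation}
\TV(P,Q)=\E_Q\Big(1-\prod_kr_k(e_k)\Big)_+\le\sum_{k=2}^K\E_Q\big(1-r_k(e_k)\big)_+.
\label{eq:tvsum}
\end{equation}

\medskip\noindent\textbf{Bounding one term.}
Fix $k\ge2$. The set $A_k$ is determined by the messages written before time $t_{k-1}$. The late ones among these belong to players $1,\dots,k-2$. Under $Q$, these messages therefore depend on $v$ only through $v_1,\dots,v_{k-2}$. Thus $e_k$ is uniform on $V^2$ and independent of $A_k$.

By Bayes' rule, $e\mapsto r_k(e)/|V|^2$ is the law of a uniformly chosen entry of a uniformly chosen list in $A_k$. So $\E_Q[(1-r_k(e_k))_+\mid A_k]$ is the total variation distance between this law and the uniform law. The uniform law on $A_k$ has divergence $\log(1/\nu_k(A_k))$ from the product measure $\nu_k$, and this is at least the sum of the divergences of its $h_k$ marginals. Convexity and Pinsker's inequality give
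\[
\E_Q\big[(1-r_k(e_k))_+\mid A_k\big]\le\sqrt{\frac{1}{2h}\log\frac1{\nu_k(A_k)}}.
\]

Finally, $\nu_k(A_k)$ is the product of the conditional $Q$-probabilities of the early messages of player $k$. Hence $\E_Q\log(1/\nu_k(A_k))$ is a sum of conditional entropies. It is at most $M_k\sigma$, where $M_k$ is the number of messages of that player. By Jensen's inequality and Cauchy--Schwarz, \eqref{eq:tvsum} is at most
\[
\sum_k\sqrt{\frac{M_k\sigma}{2h}}\le\sqrt{\frac{KM\sigma}{2h}}.\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:path}}
Set
\[
\sigma=S+1,\qquad B=4K^3,\qquad r=2\lceil K/400\rceil,\qquad
\epsilon=\frac{10^{-4}}{K^8\sigma},\qquad h=\frac{\epsilon N}{4B}.
\]
The assumptions give $r\le K/96$, $\epsilon B\le1$ and $h\ge10^5K^3\sigma$.

\medskip\noindent\textbf{Step 1: a fixed schedule.}
Split $\{1,\dots,N\}$ into $B$ consecutive blocks whose sizes differ by at most one. A \emph{round} consists of the following \emph{stages}, which are divided into \emph{slots}.
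\begin{itemize}
\item One stored pass. It has $B$ slots, one for each block.
\item One shuffled pass. Each index receives an independent uniform arrival time in $[0,B)$, and the $B$ unit intervals are the slots.
\item $B$ sampling stages of one slot each. In each of them, every index arrives according to an independent Poisson process of rate $2/B$ on $[0,1)$.
\end{itemize}
Records are shown in order of arrival. The sampling stages of a round together show a Poisson$(2N)$ number of independent uniform indices. By Chebyshev's inequality, this number is at least $N$ in each of $r$ rounds, except with probability $2r/N$.

Run the algorithm on $r$ rounds. A pass is served if it is the pending request when the stage begins, and a sample is served if a sample is the pending request. Everything else is ignored. One extra bit records whether the current pass is being served, so the resulting machine has at most $2^\sigma$ states.

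Suppose that every round has at least $N$ samples. A round in which the algorithm does not halt then either serves $N$ accesses or ends with a pending pass, which the next round serves. So $r$ rounds complete a run of at most $NK/400$ accesses. It therefore suffices to show that the final state $W$ of the machine is $(\frac1{10}-\frac{2r}N)$-blind.

\medskip\noindent\textbf{Step 2: the arrivals of the planted records.}
Number the $3Br$ slots consecutively. The \emph{trace} $\mathcal T_k$ is the set of slots in which index $i_k$ arrives. Given $i_1,\dots,i_{k-1}$ and their traces, any given slot belongs to $\mathcal T_k$ with probability at most $2/B$. Indeed, for the three kinds of stages this probability is at most $\lceil N/B\rceil/(N-K)$, $1/B$ and $1-e^{-2/B}$ respectively.

Call the traces \emph{good} if:
\begin{enumerate}
\item[(i)] they are pairwise disjoint;
\item[(ii)] $M:=\sum_k|\mathcal T_k|\le4K^2$;
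\item[(iii)] there are no slots $t_1<\dots<t_{K/2}$ with $t_k\in\mathcal T_k$ for each $k$.
\end{enumerate}
Condition (i) fails with probability at most $\binom K2\cdot3Br\cdot4/B^2\le1/64$. Since $\E M\le6Kr\le K^2/16$, condition (ii) fails with probability at most $1/64$.

For (iii), let $t_0=0$ and let $t_k$ be the first slot of $\mathcal T_k$ after $t_{k-1}$, or $\infty$ if there is none. Call step $k$ long if $t_k=\infty$ or $t_k>t_{k-1}+B/4$. Given the earlier traces, step $k$ is long with probability at least $1/2$. By the Azuma--Hoeffding inequality, at least $K/8$ of the first $K/2$ steps are long, except with probability $e^{-K/16}$. In that case $t_{K/2}>KB/32\ge3Br$, so $t_{K/2}=\infty$ and (iii) holds.

From now on we condition on good traces. They determine the block $J_k$ that contains $i_k$, and these blocks are distinct by (i). The indices $i_k$ are now independent and uniform in their blocks. The law of $v$ and of the background records is unchanged.

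Consider a shuffled or sampling stage $j$. Let $\Gamma_j$ be the unconditioned law of the arrival times of one index in this stage. Let $\Gamma_{j,k}$ be $\Gamma_j$ conditioned on occupying exactly those slots of the stage that lie in $\mathcal T_k$. Given $i_1,\dots,i_K$, the arrival times are independent across indices and stages, with law $\Gamma_{j,k}$ for $i_k$ and $\Gamma_j$ for the others. Moreover
\begin{equation}
\Gamma_{j,k}\le\rho_j\Gamma_j\quad\text{for all }k,\qquad
\rho_j=\begin{cases}B&\text{if stage $j$ meets some trace},\\2&\text{otherwise}.\end{cases}
\label{eq:density}
\end{equation}
This is because the conditioning event has probability $1/B$ in a shuffled pass. In a sampling stage it has probability $1-e^{-2/B}\ge1/B$ if the index arrives, and $e^{-2/B}\ge1/2$ if it does not.

\medskip\noindent\textbf{Step 3: synchronization.}
Form a group $G_k\subset J_k$ by taking $i_k$ and adding each other index of $J_k$ independently with probability $\epsilon$. Write $G=(G_1,\dots,G_K)$. The \emph{original} process ignores $G$. The \emph{synchronized} process has the same stored passes, but in each shuffled or sampling stage $j$ it draws the arrival times of index $i$ independently from
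\begin{equation}
\Gamma_{j,k}\ \text{ if }i\in G_k,\qquad
\frac{\Gamma_j-\epsilon\Gamma_{j,k}}{1-\epsilon}\ \text{ if }i\in J_k\setminus G_k,\qquad
\Gamma_j\ \text{ if }i\notin\textstyle\bigcup_kJ_k.
\label{eq:sync}
\end{equation}
The middle expression is a probability law by~\eqref{eq:density} and $\epsilon B\le1$.

Let $X=(v,i_1,\dots,i_K,Z_1,\dots,Z_N)$. Let $P_j$ and $Q_j$ be the laws of $(X,G,W_j)$ in the original and the synchronized process, where $W_j$ is the state after stage $j$. Starting from a state $z$, write $\mathcal K_j(X,z)$ and $\mathcal K_j^G(X,z)$ for the laws of the next state in the two processes. The triangle inequality, and the fact that a Markov kernel does not increase total variation, give
\begin{equation}
\TV(P_j,Q_j)\le\TV(P_{j-1},Q_{j-1})+\E_{P_{j-1}}\TV\big(\mathcal K_j(X,W_{j-1}),\mathcal K_j^G(X,W_{j-1})\big).
\label{eq:hybrid}
\end{equation}
The expectation is taken in the original process, in which $G$ is independent of $W_{j-1}$ given $X$. We may thus fix $X$ and $W_{j-1}=z$, and average over a fresh choice of $G$.

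For a stored pass the two kernels are equal. For another stage, let $Y_i$ be the arrival times of index $i$ drawn from~\eqref{eq:sync}. Let $\xi_i=1$ if $i\in G_k\setminus\{i_k\}$ for some $k$, and $\xi_i=0$ otherwise. The pairs $(\xi_i,Y_i)$ are independent, and $\xi$ determines $G$. For $i\in J_k\setminus\{i_k\}$, the marginal law of $Y_i$ is exactly $\Gamma_j$, and
\[
\Prob(\xi_i=1\mid Y_i)=\epsilon\,\frac{d\Gamma_{j,k}}{d\Gamma_j}(Y_i)\le\epsilon\rho_j.
\]
The next state therefore has marginal law $\mathcal K_j(X,z)$, and law $\mathcal K_j^G(X,z)$ given $\xi$. By Lemma~\ref{lem:marks}, the last term of~\eqref{eq:hybrid} is at most $\sqrt{\epsilon\rho_j\sigma/2}$.

At most $M$ stages meet a trace, and at most $rB$ stages do not. Summing~\eqref{eq:hybrid}, the final laws of the two processes differ by at most
\begin{equation}
\sqrt{\epsilon\sigma}\,\big(M\sqrt{B/2}+rB\big)\le\sqrt{\epsilon\sigma}\,\big(6K^{7/2}+K^4/24\big)\le K^4\sqrt{\epsilon\sigma}=0.01.
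\label{eq:syncerror}
\end{equation}

\medskip\noindent\textbf{Step 4: the synchronized process is a protocol.}
The size of $G_k$ has mean at least $\epsilon|J_k|\ge2h$, and variance at most its mean. By Chebyshev's inequality, all the groups have at least $h$ elements, except with probability $2K/h$.

Condition on such a $G$, on all the arrival times, on the records outside the groups, and on the coins of the machine. For $i\in g\subset J_k$, the probability that $i_k=i$ and $G_k=g$ does not depend on $i$. Also, the laws~\eqref{eq:sync} depend on $G$ but not on which member of a group is planted. So the $i_k$ are still independent and uniform in their groups, and the lists $(Z_i)_{i\in G_k}$ have the distribution required by Lemma~\ref{lem:players}.

Members of $G_k$ arrive only in the slots of $\mathcal T_k$. This includes the stored passes, since $G_k\subset J_k$. By (i), no slot contains members of two groups. In a slot of $\mathcal T_k$, player $k$ can therefore run the machine and write down its new state. Every other slot can be simulated by anyone from the last state written. This is a protocol with $M$ messages of $\sigma$ bits in a fixed order, and $W$ is a function of its transcript. By (ii), (iii) and Lemma~\ref{lem:players}, $W$ is $\delta$-blind with
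\[
\delta=\sqrt{\frac{KM\sigma}{2h}}\le\sqrt{2\cdot10^{-5}}\le0.005.
\]
We now remove the conditionings and add~\eqref{eq:syncerror}. The errors of the four steps sum to at most
\[
\frac{2r}N+\frac1{64}+\frac1{64}+e^{-K/16}+0.01+\frac{2K}h+0.005\le\frac1{10}.\tag*{\qedsymbol}
\]

\subsection{Proof of Proposition~\ref{prop:instance}}
\textbf{The good event.}
Let $m=\sum_{k=1}^Kv_k$. Denote the background records by $(u_i,u_i')$, $i\in\mathcal B$, and put $\tilde x_i=(\beta,u_i'-u_i)$. Then $\Sigma:=\E\,\tilde x_i\tilde x_i^\top=\mathrm{diag}(\beta^2,\frac2qI)\preceq K^{-3}I$. We require that:
\begin{enumerate}
\item[(E1)] no $u_i$ with $i\in\mathcal B$, and no $v_k$ with $k\ge1$, equals $v_0$;
\item[(E2)] $|u_i^\top m|$, $|u_i'^\top m|$ and $|v_k^\top m-1|$ are at most $1/(8K)$ for all $i\in\mathcal B$ and $k\ge1$;
\item[(E3)] $\bar z:=\frac1N\big(v_K+\sum_{i\in\mathcal B}(u_i'-u_i)\big)$ has norm at most $K^{-3}$;
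\item[(E4)] $\frac1N\sum_{i\in\mathcal B}(\tilde x_i\tilde x_i^\top-\Sigma)$ has Frobenius norm at most $K^{-3}/2$.
\end{enumerate}
Condition (E1) fails with probability at most $N2^{-q}$. Each of the at most $2N$ quantities in (E2) is the absolute value of a sum of at most $Kq$ independent signs, divided by $q$. Since $q\ge256K^3\log N$, Hoeffding's inequality shows that it exceeds $1/(8K)$ with probability at most $2e^{-q/(128K^3)}\le2/N^2$. The norms in (E3) and (E4) have mean squares at most $2/N$ and $25/N$. By Markov's inequality, these two conditions fail with total probability at most $102K^6/N$. Altogether the failure probability is below $0.01$. Under (E1), the second case of~\eqref{eq:embedding} applies only to record $i_1$.

\medskip\noindent\textbf{Part (a).}
The planted points add at most $5K/N\le K^{-3}/2$ to the norm of $\frac1N\sum_ix_ix_i^\top$. By (E4) this norm is at most $2K^{-3}$. The claim follows from $\ell''\le1/4$.

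\medskip\noindent\textbf{Part (b).}
Consider $\theta^\circ=(2b/\beta,\,4Kb\,m)$. By (E2), each background point and each planted point with $k\ge2$ satisfies $x_i^\top\theta^\circ\ge2b-2\cdot4Kb/(8K)=b$. The first planted point satisfies
\[
x_{i_1}^\top\theta^\circ\ge(1-2K)2b+4Kb-b/2\ge b.
\]
Every loss is thus at most $e^{-b}=1/\kappa$. Also $\norm m^2\le K+1/8$ by (E2), which gives $\norm{\theta^\circ}^2\le21K^3b^2$. Hence
\[
\frac\mu2\norm{\theta^\ast}^2\le F(\theta^\ast)\le F(\theta^\circ)\le\frac\mu5+\frac{21}2\mu K^3b^2\le11\mu K^3b^2.
\]

\medskip\noindent\textbf{Part (c).}
Let $s=\beta t^\ast$. The planted points telescope, so the mean data point is $\bar x=((1-2K/N)\beta,\,\bar z)$. By Jensen's inequality and (b),
\[
\ell(\bar x^\top\theta^\ast)\le F(\theta^\ast)\le\frac{55K^3b^2}{\kappa}\le\frac1{2\sqrt\kappa}\le\ell(b/2).
\]
The third inequality holds because $\kappa\ge N\ge10^{11}K^{14}$ and $K\ge400$ imply $K^3\le\kappa^{1/4}$ and $110b^2\le\kappa^{1/4}$. As $\ell$ is decreasing, $\bar x^\top\theta^\ast\ge b/2$. By (E3) and (b), $|\bar z^\top w^\ast|\le5K^{-3/2}b\le b/4$. Therefore $s\ge b/4$.

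We now sum the inequality $z\ge-\ell(z)$ over the first $k$ planted points:
\[
v_k^\top w^\ast-(2K-k)s=\sum_{j=1}^kx_{i_j}^\top\theta^\ast\ge-NF(\theta^\ast)\ge-\frac{55NK^3b^2}{\kappa}\ge-\frac{Kb}8.
\]
Since $(2K-k)s\ge Kb/4$, we obtain $v_k^\top w^\ast\ge Kb/8$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Multiplying the data by $c$ and $\mu$ by $c^2$, and dividing $\theta$ by $c$, preserves $F$, $\kappa$, $R\norm\theta$ and $L/R^2$. We may therefore take $R^2=5$ and use the data of Section~\ref{sec:instance}. Each $x_i$ is a function of $Z_i$, so the output $\hat\theta=(\hat t,\hat w)$ is $\frac1{10}$-blind by Theorem~\ref{thm:path}.

Let $\zeta=\sum_{k>K/2}v_k$, and let $\mathcal A$ be the event that $\hat w\ne0$ and $\zeta^\top\hat w\ge\sqrt K\norm{\hat w}/400$. Under the reference law in the definition of blindness, $\E[(\zeta^\top\hat w)^2\mid\hat w]=K\norm{\hat w}^2/(2q)$. Chebyshev's inequality then gives
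\[
\Prob(\mathcal A)\le\frac1{10}+\frac{80000}q\le0.11.
\]

The variable $\norm\zeta^2$ has mean $K/2$ and variance at most $K^2/(2q)$. So $\norm\zeta\le\sqrt K$, except with probability $2/q$. Let $\mathcal E$ be the intersection of this event with the event of Proposition~\ref{prop:instance}. Then $\Prob(\mathcal E)\ge0.98$. The distribution of the theorem is the law of the data given $\mathcal E$. It is invariant under permutations, and parts (a) and (b) give the stated bounds on $L$ and $R\norm{\theta^\ast}$.

Suppose that $\mathcal E$ holds and $\norm{\hat\theta-\theta^\ast}\le K^{3/2}b/20$. Then $\norm{\hat w}\le5K^{3/2}b$ by (b). By (c),
\[
\zeta^\top\hat w\ge\frac{K^2b}{16}-\sqrt K\cdot\frac{K^{3/2}b}{20}=\frac{K^2b}{80},
\]
so $\mathcal A$ occurs. Given $\mathcal E$, with probability at least $1-0.11/0.98\ge4/5$, we thus have
\[
\norm{\hat\theta-\theta^\ast}>\frac{K^{3/2}b}{20}\ge\frac{\norm{\theta^\ast}}{100}.
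\]
Strong convexity and (b) then give $F(\hat\theta)-F(\theta^\ast)>\mu K^3b^2/800\ge F(\theta^\ast)/8800$. \qed

\subsection{Proof of Corollary~\ref{cor:tight}}
\textbf{Lower bound.}
Note that $d\le N\le\kappa$. Let $b=\log\kappa$, and let $K$ be the largest even integer not exceeding $\Lambda/(30b)$. For $C$ large enough, $K\ge400$. We have
\[
440NK^2b\le N\Lambda^2\le\kappa,\qquad
300K^3\log N\le\Lambda^3\le d,\qquad
11K^{3/2}b\le\Lambda^{3/2}\le RD.
\]
Also $N\ge(300K^3)^5S^2\ge10^{11}K^{14}S^2$. Theorem~\ref{thm:main} applies, and its problems satisfy $\norm{\theta^\ast}\le D$. Hence $T^\ast>NK/400$.

\medskip
For the upper bound, scale so that $R=1$. Since $F(\theta)\ge\ell(\norm\theta)+\norm\theta^2/(2\kappa)\ge1/(2\kappa)$, an additive error of $5\varepsilon$ is enough, where $\varepsilon=10^{-5}/\kappa$.

\medskip\noindent\textbf{Upper bound when $\Lambda=\sqrt{\kappa/N}$.}
We use the accelerated approximate proximal point method of~\cite{frostig}. For $\lambda\ge2\mu$, it reaches expected error $\varepsilon$ after $O(\sqrt{\lambda/\mu}\log(F(0)/\varepsilon))$ calls to a solver which reduces the expected error of $F+\frac\lambda2\norm{\cdot-y}^2$ by a factor $4(1+2\lambda/\mu)^{3/2}$. Take $\lambda=1/N$. SVRG provides this solver in $O(\log\kappa)$ epochs, each with one pass and $O(N)$ samples~\cite{svrg}. This makes $E=O(\Lambda\log^2\kappa)$ epochs in all. By Markov's inequality, the error is at most $4\varepsilon$ with probability at least $3/4$.

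Now compare an exact run and a rounded run that use the same random choices. An SVRG step is nonexpansive in the current iterate, and $O(1)$-Lipschitz in the vectors that are fixed during the epoch. The outer updates are linear with coefficients of size $\kappa^{O(1)}$. An epoch therefore amplifies rounding errors, and magnitudes, by at most $\kappa^{O(1)}$. So $O(E\log\kappa)$ bits per coordinate keep the two final objective values within $\varepsilon$. The memory is $O(d\Lambda\log^3\kappa)\le O(d^2\log^3\kappa)$ bits.

\medskip\noindent\textbf{Upper bound when $\Lambda=D^{2/3}$.}
We use Theorem~6 of~\cite{ball} with balls of radius one. Let $f$ be strictly convex and $L'$-smooth, with minimizer of norm at most $D'$ and initial error at most $\varepsilon_0$. Suppose that an oracle returns, for any unit ball, a point of the ball within distance $1/(12+126L'D'/\varepsilon)$ of the minimizer of $f$ on that ball. Then their deterministic method reaches error $\varepsilon$ after
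\[
O\big(D'^{2/3}\log(\varepsilon_0/\varepsilon)\log(L'D'^2/\varepsilon)\big)
\]
oracle calls. It queries balls within $O(D')$ of the origin, and otherwise uses only the gradients of $f$ at the returned points.

To make these gradients exactly representable, we perturb $F$. Let $\eta=\lceil\kappa\rceil^{-c}$ for a large integer constant $c$. Round the coordinates of the data to multiples of $\eta$. Replace $\ell'$ by the piecewise linear interpolation of the values $\ell'(j\eta)$, $j\in\mathbb Z$, each rounded down to a multiple of $\eta^2$. The resulting objective $f$ is $\mu$-strongly convex and $O(1)$-smooth, and
\[
\norm{\nabla f(\theta)-\nabla F(\theta)}=O\big(\eta\sqrt d\,(1+\norm\theta)\big).
\]
By strong convexity, the minimizers of $f$ and $F$ differ by at most $\eta\kappa^{O(1)}$, both globally and on each queried ball. For $c$ large, we can take $D'=D+1$, and an $\varepsilon$-minimizer of $f$ is a $2\varepsilon$-minimizer of $F$. At a point of $\eta\mathbb Z^d$, the gradient of each perturbed loss lies in $\eta^4\mathbb Z^d$. One pass thus computes $\nabla f$ exactly, using $O(d\log\kappa)$ bits.

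It remains to implement the oracle. Since $|\ell'''|\le\ell''$, the Hessian of $F$ on a unit ball is within a factor $e$ of its value at the center. One pass computes a matrix $A$ within a factor $2$ of this value, using $O(d^2\log\kappa)$ bits. Projected gradient descent in the norm defined by $A$, with a suitable constant stepsize, contracts by an absolute constant factor. So $O(\log\kappa)$ passes with $O(\log\kappa)$-bit numbers find the minimizer of $F$ on the ball to within $\eta$. We return a nearby point of $\eta\mathbb Z^d$ inside the ball, which is a valid answer for $f$ when $c$ is large.

The state of the outer method is a function of the $O(\Lambda\log^2\kappa)$ answers and their gradients, all of which we store. In total we use $O(\Lambda\log^3\kappa)$ passes and $O(d^2\log^3\kappa)$ bits. \qed

\subsection{Proof of Corollary~\ref{cor:global}}
Let $S=d^a$ and $N=d^5S^2$. Let $K$ be the largest even integer with $300K^3\log N\le d$, and let $\kappa=NK^3\le Nd$. As above, $N\ge10^{11}K^{14}S^2$. For fixed $a$ and large $d$, $K$ is of order $(d/\log d)^{1/3}$, so $K\ge440\log\kappa$. All the assumptions of Theorem~\ref{thm:main} then hold. Its problems satisfy
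\[
\frac L\mu\le1+\frac{\kappa}{10K^3}=1+\frac N{10}\le N,
\]
and solving all of them takes more than $NK/400$ accesses. \qed

\end{document}
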